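# The Optimal Finite-Sample Remainder in Active Hypothesis Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** An asymptotically optimal active test with error probability $\delta$ uses about $T^*L$ observations, where $L=\log(1/\delta)$ and $T^*$ is the inverse oracle information rate. This paper determines the worst-case additional cost at a fixed $\delta$. We consider $n$ sensing actions, regular exponential-family observations, and arbitrary composite hypotheses. A version of Track-and-Stop with a logarithmic barrier attains, whenever $T^*\ge1$,
$$\mathbb E[\tau]\le T^*L+C\,T^*\big(\sqrt{nL}+n+\log\log(16T^*)\big).$$
The constant depends only on the observation family and is absolute for Gaussian noise. The number and geometry of the hypotheses do not enter. None of the three remainder terms can be improved in order. In contrast, Track-and-Stop, with or without elimination, can need order $(T^*)^2$ observations on three hypotheses. When several hypotheses may be correct, the optimal remainder has $n^{1/3}L^{2/3}$ in place of $\sqrt{nL}$.

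## I. INTRODUCTION

In active hypothesis testing, a controller chooses measurements one at a time until it can name the true state of a system with a prescribed reliability. Fault isolation, anomaly search and best-arm identification are standard examples. In such applications the error level is fixed by design, so a useful guarantee must hold at that level.

The theory begins with Chernoff [2], who showed that a max-min allocation problem governs the stopping time as the error probability vanishes. Naghshvar and Javidi [3] and Nitinawarat et al. [4] developed the multi-hypothesis theory. The *Track-and-Stop* (TaS) algorithm of Garivier and Kaufmann [5] attains the limit $T^*L$ for best-arm identification. It has been extended to composite controlled sensing [6] and to problems with several correct answers [7]. Refined asymptotics for a fixed instance appear in [8], [9] and, for passive tests, in [10]. These limits do not say how small $\delta$ must be before $T^*L$ describes the actual cost.

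Finite-sample results have been of two kinds. The first keeps the leading constant and accepts a problem-dependent remainder. Examples include game-based and Frank–Wolfe sampling [11], [12] and TaS itself [13]. Following the elimination rules of [14], Lin et al. [1] bound the stopping time of TaS with elimination by $T^*L+O(\sqrt{L\log L})$. Their constants depend on the instance and on the possible elimination orders.

The second kind gives up the leading constant. For general Gaussian problems with $n$ actions, Chen et al. [15] obtain $O(T^*(L+n^3+n\log\Delta^{-1}))$, where $\Delta$ is the distance to the nearest alternative. They also show that order $nT^*$ can be necessary. Finer moderate-confidence results exist for particular problems such as best-arm identification [16], [17].

This leaves a basic question: can the leading term $T^*L$ be kept with a remainder that depends on the instance only through $T^*$ and $n$, and how small can that remainder be?

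In this paper, we answer the question up to constant factors in the remainder. The contributions are:

- **A uniform finite-sample bound.** One algorithm attains $T^*L$ plus a remainder of order $T^*(\sqrt{nL}+n+\log\log T^*)$ at every confidence level. It needs no convexity of the hypotheses and no uniqueness or continuity of the oracle allocation (Theorem 1).
- **Matching lower bounds.** The terms $\sqrt{nL}+n$ are necessary already for finitely many simple Gaussian hypotheses (Theorem 3). No bound of our form holds for TaS, with or without elimination (Proposition 1).
- **A different rate for several correct answers.** For overlapping hypotheses, $\sqrt{nL}$ is replaced by $n^{1/3}L^{2/3}$ in both the upper and the lower bound (Theorems 2 and 3).

## II. PRELIMINARIES

### A. Active Sensing Model

The actions are $\mathcal A=\{1,\dots,n\}$. Observations come from an exponential family with densities $\exp(\langle\vartheta,\varphi(o)\rangle-b(\vartheta))$, where $\vartheta\in\mathbb R^q$. Let $d(\vartheta,\lambda)$ be the KL divergence from the member with parameter $\vartheta$ to the member with parameter $\lambda$.

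**Assumption 1 (Regular family).** The parameters lie in a closed convex set $\Theta$. For some $\kappa\ge1$, the function $b$ is finite and satisfies $\kappa^{-1}I\preceq\nabla^2b\preceq\kappa I$ on $\Theta^+:=\{\vartheta:\operatorname{dist}(\vartheta,\Theta)<2/\kappa\}$.

Unit-variance Gaussians satisfy this with $\Theta=\mathbb R$ and $q=\kappa=1$. So does any minimal family on a compact convex subset of the interior of its parameter space. This covers, for example, all laws on a finite alphabet with a given positive lower bound on their probabilities.

An *environment* is a vector $\theta\in\Theta^n$. Action $a$ returns an independent observation with parameter $\theta_a$. The hypotheses are disjoint nonempty sets $\mathcal M_h\subseteq\Theta^n$, indexed by a finite set $\mathcal H$ with at least two elements. They are otherwise arbitrary. Put
$$\mathcal M:=\bigcup_h\mathcal M_h,\qquad \operatorname{Alt}(h):=\mathcal M\setminus\mathcal M_h .$$
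The true environment $\theta$ belongs to $\mathcal M_{h^*}$.

Throughout, $C$ denotes a constant that depends **only on $q$ and $\kappa$** and may change between occurrences.

### B. Policy and Objective

A policy selects actions adaptively, stops after $\tau$ observations, and recommends $\hat h$. We write $N_a$ for the number of observations of action $a$, and set $|N|:=\sum_aN_a$ and $N_{\min}:=\min_aN_a$.

**Definition 1 ($\delta$-PAC policy).** A policy is $\delta$-PAC if $\mathbb P_\theta(\tau<\infty,\ \theta\notin\mathcal M_{\hat h})\le\delta$ for every $\theta\in\mathcal M$.

The objective is a $\delta$-PAC policy with small $\mathbb E_\theta[\tau]$ at every $\theta$.

### C. Oracle Benchmark

For $x\in\Theta^n$ and $w\in\mathbb R_+^n$, define the *separation*
$$R_h(x,w):=\inf_{\lambda\in\operatorname{Alt}(h)}\Big(\sum_aw_a\,d(x_a,\lambda_a)\Big)^{1/2}.$$
Let $\Delta(\mathcal A)$ be the simplex of allocations, and set
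$$r:=\max_h\max_{w\in\Delta(\mathcal A)}R_h(\theta,w),\qquad T^*:=r^{-2}.\tag{1}$$
Since $R_h(\theta,\cdot)=0$ for $h\ne h^*$, the number $r^2$ is the usual oracle information rate. It is positive exactly when $\theta$ is outside the closure of $\operatorname{Alt}(h^*)$. We assume this in all stopping-time bounds. We abbreviate
$$L:=\log(1/\delta),\qquad \bar T:=\max(T^*,1),\qquad \ell:=\log\log(16\bar T).$$

We use the change-of-measure inequality of [23]. If $\mathbb E_\theta[\tau]<\infty$ and $\mathcal E=\{\tau<\infty,\hat h=h\}$, then for every $\lambda\in\Theta^n$,
$$\sum_a\mathbb E_\theta[N_a]\,d(\theta_a,\lambda_a)\ge\operatorname{kl}\big(\mathbb P_\theta(\mathcal E),\mathbb P_\lambda(\mathcal E)\big),\tag{2}$$
where $\operatorname{kl}$ is the binary divergence. If the policy need not stop under $\lambda$, apply the inequality at $\tau\wedge t$ and let $t\to\infty$. Since $\operatorname{kl}(1-\delta,\delta)\ge L-1$, every $\delta$-PAC policy satisfies
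$$\mathbb E_\theta[\tau]\ge T^*(L-1).\tag{3}$$

## III. TRACK-AND-STOP WITH A LOGARITHMIC BARRIER

### A. Track-and-Stop Baseline

TaS follows the oracle allocation of the maximum-likelihood champion. Its C-Tracking rule [5] raises every target weight to at least $\frac12(n^2+t)^{-1/2}$ at time $t$. The variant in [1] also discards an opponent once the champion's log-likelihood ratio against it reaches a threshold.

A false champion may have a very close rival. Its oracle allocation then concentrates on that rival and collects almost no evidence about the truth. Elimination does not repair this.

**Proposition 1 (Quadratic cost of the baseline).** Consider TaS with C-Tracking, with or without elimination, and with all thresholds at least $1$. There is an absolute constant $c>0$ such that, for every sufficiently large $T$, some instance with three simple Gaussian hypotheses and two actions has $T^*=T$ and $\mathbb E[\tau]\ge cT^2$.

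### B. Barrier Algorithm

We replace forced exploration by the barrier
$$\Lambda(w):=\frac1n\sum_a\log w_a .$$
It is added to the separation, that is, to the *square root* of the information rate. This allows its weight to be chosen without knowing $T^*$.

Barrier-type exploration comes from contextual bandits [18], [19], as does refitting on each epoch's own data [20]. The stopping threshold uses the method of mixtures, as in [21].

**Definition 2 (Threshold).** Let $\varepsilon:=n/(2n+2L)$ and $C_0:=8\pi\kappa^3(2e/V_q)^{2/q}$, where $V_q$ is the volume of the unit ball in $\mathbb R^q$. Define
$$\beta(N):=\frac1{1-\varepsilon}\Big[L+2\log\log_2(4N_{\min})+\frac{qn}2\log\frac{C_0|N|}{\varepsilon nN_{\min}}\Big].$$

The algorithm runs in epochs, each with its own counter $W\in\mathbb R^n$. To *play* an allocation $w$ for one *round* means to add $w$ to $W$ and then sample until the current epoch contains $\lceil W_a\rceil$ observations of each action $a$. All estimates are action-wise maximum-likelihood estimates over $\Theta$. Ties are broken by any measurable rule.

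**Algorithm 1: Barrier Track-and-Stop**

Let $u_1$ be uniform. For $k=1,2,\dots$:

1. Set $M_k=n2^{k-1}$ and $\gamma_k=\sqrt{n/M_k}$. Reset $W=(1,\dots,1)$ and sample every action once.
2. *Replay.* If $k\ge2$, play $u_k$ for $M_k$ rounds.
3. *Adapt.* In each of $M_k$ rounds, compute the estimate $\tilde\theta$ from the current epoch only. Choose $(h,w)\in\mathcal H\times\Delta(\mathcal A)$ maximizing $R_h(\tilde\theta,w)+\gamma_k\Lambda(w)$, and play $w$.
4. Let $u_{k+1}$ be the average of the allocations played in step 3.

After every round, compute the estimate $\hat\theta$ and the counts $N$ from **all** observations. If $\max_hR_h(\hat\theta,N)^2\ge\beta(N)$, stop and recommend a maximizer.

For each $h$, step 3 is a strictly concave problem whose solution has positive coordinates.

## IV. FINITE-SAMPLE ANALYSIS OF STOPPING TIME

This section gives the upper bounds and outlines the argument. Complete proofs are in the appendix.

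### A. Evidence Certificate

The central estimate says that the observed separation stays within order $\sqrt n$ of the oracle's value $r\sqrt t$.

**Proposition 2 (Evidence certificate).** Run Algorithm 1 without stopping. For every round $t>n$ there is a random variable $X_t\ge0$ with $\mathbb E[X_t^3]\le C$ such that, after that round,
$$R_{h^*}(\hat\theta,N)\ge r\sqrt t-X_t\sqrt n,\qquad \frac{|N|}{nN_{\min}}\le40\Big(1+r\sqrt{t/n}+X_t\Big).$$
Moreover, $|N|\le5t$.

The proof has three parts.

**(i) Coverage.** The barrier forces $u_k$ to give enough weight to the actions used by any fixed near-optimal allocation. The replay step then evaluates that allocation accurately with fresh data.

**(ii) Self-correction.** The allocation that is played depends on the noise, and may look good only because of estimation errors. Playing it resamples the responsible actions. Their accumulated error is therefore controlled by the growth of their counts, with no union bound over actions or hypotheses.

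**(iii) Contraction.** The coverage error of one epoch is bounded by a constant times one plus the square root of the previous coverage error. It therefore stays bounded.

### B. Main Result

**Theorem 1 (Finite-sample upper bound).** Under Assumption 1, Algorithm 1 is $\delta$-PAC. For every $\delta\in(0,1)$ and every $\theta\in\mathcal M$ with $T^*<\infty$,
$$\mathbb E_\theta[\tau]\le T^*L+C\,\bar T\big(\sqrt{nL}+n+\ell\big).$$

Combining this with (3) locates the start of the asymptotic regime.

**Corollary 1.** Let $\eta\in(0,1]$, $T^*\ge1$ and $L\ge C(n/\eta^2+\ell/\eta)$. Then the expected stopping time of Algorithm 1 at $\theta$ is at most $1+\eta$ times that of any $\delta$-PAC policy, including one tuned to $\theta$.

**Remark 1 (Comparison with earlier bounds).** For the families in Assumption 1, Theorem 1 removes the factor $\sqrt{\log L}$ from the bound of [1], replaces its instance-dependent constants, and allows composite hypotheses. Relative to [15], it gives leading constant one and reduces $n^3+n\log\Delta^{-1}$ to $n+\ell$.

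### C. Several Correct Hypotheses

Now allow the sets $\mathcal M_h$ to overlap, with each $\operatorname{Alt}(h)$ nonempty. Identifying an approximately best arm is an example. Definition 1 and formula (1) still apply, and $T^*$ is the characteristic time of [7].

Evidence collected for one correct answer may be useless for another. We therefore select an answer first and then verify it, in the spirit of [22].

**Theorem 2 (Overlapping hypotheses).** Under Assumption 1, for every $\delta\in(0,1)$ there is a $\delta$-PAC policy such that, whenever $T^*<\infty$,
$$\mathbb E_\theta[\tau]\le T^*L+C\,\bar T\big(n^{1/3}L^{2/3}+n+\ell\big).$$

The policy is given in Appendix G.

## V. TIGHTNESS ON GAUSSIAN INSTANCES

Both remainders have the optimal worst-case order, jointly in $n$ and $\delta$.

**Theorem 3 (Matching lower bounds).** There are absolute constants $c,n_0>0$ with the following property. Let $\delta\le1/4$, $n+L\ge n_0$ and $T\ge1$, and let the observations be unit-variance Gaussian.

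**(a)** There is a finite family of simple hypotheses on which every $\delta$-PAC policy has, at some $\theta$ with $T^*=T$,
$$\mathbb E_\theta[\tau]\ge TL+c\,T\big(\sqrt{nL}+n\big).$$

**(b)** If $n\ge2$ and overlap is allowed, there is a family of hypotheses on which every $\delta$-PAC policy has, at some $\theta$ with $T^*=T$,
$$\mathbb E_\theta[\tau]\ge TL+c\,T\big(n^{1/3}L^{2/3}+n\big).$$

**Remark 2 (The iterated logarithm).** The last remainder term is necessary by a theorem of Farrell [24]. For one Gaussian action, hypotheses $\{\theta>0\}$ and $\{\theta<0\}$, and fixed $\delta<1/2$, every $\delta$-PAC test satisfies
$$\limsup_{\theta\to0}\frac{\mathbb E_\theta[\tau]}{T^*\log\log T^*}>0.$$

## VI. CONCLUSION

The oracle benchmark is accurate for every problem in our model with $T^*\ge1$ once $\log(1/\delta)$ is large compared with $n+\log\log T^*$. The worst-case excess over it has order $T^*(\sqrt{nL}+n)$ with a unique correct hypothesis and $T^*(n^{1/3}L^{2/3}+n)$ with several. Adapting to an unknown scale adds the iterated logarithm.

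The results have three limitations. The remainders are optimal in the worst case, and individual problems can admit smaller ones. The constants have not been optimized. Finally, the algorithm solves one concave program per hypothesis in each adaptive round, and we make no efficiency claim for large, implicitly described families.

## APPENDIX

### A. Basic Ingredients

We realize the observations as one i.i.d. stream per action. At the start of an epoch, the unused parts of these streams are i.i.d. and independent of the past. For $x\in(\mathbb R^q)^n$, write
$$\|x\|_w:=\kappa^{3/2}\Big(\sum_aw_a|x_a|^2\Big)^{1/2}.$$

**Lemma 1 (Geometry).** The map $w\mapsto R_h(x,w)$ is concave, nondecreasing and upper semicontinuous, and $R_h(x,tw)=\sqrt t\,R_h(x,w)$. Also,
$$|R_h(x,w)-R_h(x',w)|\le\|x-x'\|_w .$$

*Proof.* The first claims hold because $R_h^2$ is an infimum of linear functions with nonnegative coefficients. Assumption 1 gives $d(\vartheta,\lambda)\ge|\vartheta-\lambda|^2/(2\kappa)$, and $\nabla_\vartheta d=\nabla^2b(\vartheta)(\vartheta-\lambda)$. Hence $\sqrt{d(\cdot,\lambda)}$ is $\kappa^{3/2}$-Lipschitz on $\Theta$. Apply Minkowski's inequality and take the infimum over $\lambda$. ∎

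Let $\hat\vartheta_i$ be the estimate from $i$ observations with parameter $\vartheta\in\Theta$, and let $\bar\varphi_i$ be their average sufficient statistic. Optimality over the convex set $\Theta$ gives
$$\langle\bar\varphi_i-\nabla b(\hat\vartheta_i),\ \hat\vartheta_i-\vartheta\rangle\ge0.\tag{4}$$

**Lemma 2 (Noise envelope).** For every real $m\ge1$, the variable
$$Z:=\sup_{i\ge1}\frac{i\,|\hat\vartheta_i-\vartheta|^2}{(i/m+m/i)^{1/4}}$$
satisfies $\|Z\|_{L^6}\le C$.

*Proof.* Put $S_i=i(\bar\varphi_i-\nabla b(\vartheta))$. By (4) and strong convexity, $|\hat\vartheta_i-\vartheta|\le\kappa|S_i|/i$.

The log-moment generating function of $S_1$ at $z$ is at most $\kappa|z|^2/2$ for $|z|\le1/\kappa$. Thus $\|S_1\|_{L^{12}}\le C$. The Doob and Marcinkiewicz–Zygmund inequalities give $\|\max_{i\le y}|S_i|^2\|_{L^6}\le Cy$.

The supremum defining $Z$, restricted to $2^jm\le i<2^{j+1}m$, therefore has $L^6$ norm at most $C2^{-|j|/4}$. Sum over $j\in\mathbb Z$. ∎

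### B. Correctness

**Lemma 3 (Uniform deviation).** For any sampling rule, with probability at least $1-\delta$,
$$\sum_aN_a\,d(\hat\theta_a,\theta_a)<\beta(N)$$
at all times with $N_{\min}\ge1$.

*Proof.* Let $\mathcal L_a$ be the log-likelihood of the observations of action $a$. For $j\ge0$, let $p_j$ be the density of $\mathcal N(0,I/\rho_j)$, where $\rho_j=\varepsilon2^j/(2\kappa)$. The process
$$Y_j:=\prod_a\int_{\Theta^+}e^{\mathcal L_a(\lambda)-\mathcal L_a(\theta_a)}\,p_j(\lambda-\theta_a)\,d\lambda$$
is a nonnegative martingale with initial value at most one. By Ville's inequality, with probability at least $1-\delta$, we have $Y_j<(j+1)(j+2)/\delta$ for all $j$ and all times.

Fix a time, take $j=\lfloor\log_2N_{\min}\rfloor$, and put $D_a=N_ad(\hat\theta_a,\theta_a)$. By (4),
$$\mathcal L_a(\hat\theta_a)-\mathcal L_a(\theta_a)\ge D_a.$$
Consider the set
$$|\lambda-\hat\theta_a|\le\frac1{\kappa\sqrt{N_a}},\qquad\langle\nabla\mathcal L_a(\hat\theta_a),\lambda-\hat\theta_a\rangle\ge0.$$
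It lies in $\Theta^+$ and contains a half-ball. On this set, $\mathcal L_a(\lambda)\ge\mathcal L_a(\hat\theta_a)-\frac12$, and
$$\frac{\rho_j}2|\lambda-\theta_a|^2\le\rho_j|\hat\theta_a-\theta_a|^2+\frac12\le\varepsilon D_a+\frac12.$$
Hence the $a$-th factor of $Y_j$ is at least
$$\frac{V_q}{2e}\Big(\frac{\rho_j}{2\pi\kappa^2N_a}\Big)^{q/2}e^{(1-\varepsilon)D_a}\ge\Big(\frac{\varepsilon N_{\min}}{C_0N_a}\Big)^{q/2}e^{(1-\varepsilon)D_a}.$$
Multiply over $a$, and use $\prod_aN_a\le(|N|/n)^n$ and $j+2\le\log_2(4N_{\min})$. ∎

If the algorithm recommends an incorrect $h$, then $\theta\in\operatorname{Alt}(h)$. In that case
$$\sum_aN_ad(\hat\theta_a,\theta_a)\ge R_h(\hat\theta,N)^2\ge\beta(N).$$
The stopping rule is therefore $\delta$-PAC under any sampling rule. This also holds for overlapping hypotheses.

### C. One Adaptive Round

In Appendices C–F the hypotheses are disjoint. Define
$$f(w):=R_{h^*}(\theta,w),\qquad g(w):=r-f(w),\qquad Q(v,w):=\frac1n\sum_a\frac{v_a}{w_a}.$$
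On $\Delta(\mathcal A)$, the gap $g$ is convex and takes values in $[0,r]$. The coverage ratio $Q$ is linear in $v$ and convex in $w$.

**Lemma 4 (Barrier inequality).** If $\psi$ is concave, $\gamma>0$, and $w$ maximizes $\psi+\gamma\Lambda$ on $\Delta(\mathcal A)$, then for every $v\in\Delta(\mathcal A)$,
$$\gamma Q(v,w)\le\gamma+\psi(w)-\psi(v).$$

*Proof.* Moving from $w$ to $w+s(v-w)$ changes the objective by at least
$$s\big[\psi(v)-\psi(w)+\gamma(Q(v,w)-1)\big]+o(s).$$
This change is nonpositive. Let $s\downarrow0$. ∎

Let $\omega_k$ be the maximizer of $f+\gamma_k\Lambda$. It is deterministic. Lemma 4 gives
$$g(\omega_k)\le\gamma_k,\qquad Q(v,\omega_k)\le1+g(v)/\gamma_k\quad\text{for all }v\in\Delta(\mathcal A).\tag{5}$$

**Lemma 5 (One round).** Let $(h,w)$ be chosen in an adaptive round of epoch $k$. Write $\gamma=\gamma_k$, $\omega=\omega_k$ and $e(v)=\|\tilde\theta-\theta\|_v/\gamma$. For every allocation $v$ and action $a$,
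$$Q(v,w)\le1+g(v)/\gamma+e(v)+e(w),\tag{6}$$
$$\frac1{nw_a}\le1+r/\gamma+e(w),\tag{7}$$
$$g(w)/\gamma\le3+2e(\omega)+2e(w).\tag{8}$$

*Proof.* Apply Lemma 4 to $R_h(\tilde\theta,\cdot)$, and use Lemma 1 to replace $\tilde\theta$ by $\theta$. The difference $R_h(\theta,w)-R_h(\theta,v)$ is at most $g(v)$ if $h=h^*$, and is zero otherwise. This proves (6).

For (7), take $v$ in Lemma 4 to be the point mass at $a$. Then use $R_h(\tilde\theta,v)\ge0$ and $R_h(\tilde\theta,w)\le r+\gamma e(w)$.

For (8), compare the objective at $(h,w)$ with its value at $(h^*,\omega)$. Since $R_h(\theta,w)\le f(w)$, Lemma 1 and (5) give
$$g(w)/\gamma\le1+e(\omega)+e(w)+\Lambda(w)-\Lambda(\omega).$$
By Jensen's inequality, (5), and $\log y\le y/2$,
$$\Lambda(w)-\Lambda(\omega)\le\log Q(w,\omega)\le\tfrac12\big(1+g(w)/\gamma\big).$$
Rearranging proves (8). ∎

### D. One Epoch

Fix an epoch with length parameter $M$ and replay allocation $u$. Index its adaptive rounds by $s=1,\dots,M$, with estimates $\tilde\theta_s$ and allocations $w_s$. Let $u'$ be the average of the $w_s$.

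Let $m_a$ be the value of $W_a$ when adaptation begins. It is known at the start of the epoch, and $m_a\ge\max(1,Mu_a)$, including in epoch 1. Let $Z_a$ be the variable of Lemma 2 for this epoch's stream of action $a$, with $m=m_a$. Conditionally on earlier epochs, $\|Z_a\|_{L^6}\le C$.

**Lemma 6 (Estimation errors).** However the $w_s$ are chosen, every allocation $v$ satisfies
$$\max_s\|\tilde\theta_s-\theta\|_v^2\le\frac CM\sum_aZ_a\frac{v_a}{u_a}.\tag{9}$$
Moreover,
$$\frac1M\sum_s\|\tilde\theta_s-\theta\|_{w_s}^2\le\frac CM\sum_aZ_a\Big(1+\frac{u_a'}{u_a}\Big)^{1/4}.\tag{10}$$

*Proof.* Let $W_{s,a}\ge m_a$ be the counter before round $s$. The definition of $Z_a$ gives
$$|\tilde\theta_{s,a}-\theta_a|^2\le2Z_a\,m_a^{-1/4}W_{s,a}^{-3/4}\le2Z_a/m_a.$$
This proves (9). Since $w_{s,a}\le1\le W_{s,a}$,
$$\sum_sw_{s,a}W_{s,a}^{-3/4}\le2\int_{m_a}^{m_a+Mu_a'}y^{-3/4}\,dy\le8(m_a+Mu_a')^{1/4}.$$
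Together with $m_a\ge Mu_a$, this proves (10). ∎

For epoch $k$, let $e_s$ be the function $e$ of Lemma 5 in adaptive round $s$. Define
$$G_k:=\frac1{M_k}\sum_s\frac{g(w_s)}{\gamma_k},\qquad B_k:=\Big(\frac1{M_k}\sum_se_s(w_s)^2\Big)^{1/2},$$
$$\nu_k:=\sup\big\{\|Q(v,u_k)\|_{L^3}:\ v\in\Delta(\mathcal A)\text{ deterministic},\ g(v)\le\gamma_k\big\}.$$
The supremum is outside the norm, so no uniform control of the noise over $v$ is needed.

**Lemma 7 (Stability across epochs).** For all $k$,
$$\nu_k+\|G_k\|_{L^3}+\|B_k\|_{L^3}\le C.$$

*Proof.* We drop the index $k$ where this is unambiguous. Put
$$F(v):=\max_se_s(v),\qquad V:=Q(\omega,u),\qquad\bar Z:=\Big(\frac1n\sum_aZ_a^2\Big)^{1/2}.$$
Minkowski's inequality gives $\|\bar Z\|_{L^3}\le C$, and (5) gives $\|V\|_{L^3}\le\nu_k$.

Since $\gamma^2=n/M$, inequality (9) reads $F(v)^2\le\frac Cn\sum_aZ_av_a/u_a$. Apply Minkowski's inequality conditionally on earlier epochs, which determine $u$. For deterministic $v$ with $g(v)\le\gamma$, this yields
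$$\|F(v)\|_{L^3}\le\|F(v)^2\|_{L^3}^{1/2}\le C\sqrt{\nu_k}.\tag{11}$$

Next, we have
$$1+\frac{u_a'}{u_a}\le\Big(1+\frac{u_a'}{\omega_a}\Big)\Big(1+\frac{\omega_a}{u_a}\Big),$$
and $Q(u',\omega)\le1+G$ by (5). Hölder's inequality with exponents $2,4,4$ in (10) gives
$$B^2\le C\bar Z\,(2+G)^{1/4}(1+V)^{1/4}.$$
Take square roots and use the arithmetic–geometric mean inequality with weights $\frac18,\frac14,\frac58$:
$$B\le\tfrac18(2+G)+\sqrt{1+V}+C\bar Z^{4/5}.$$
Averaging (8) gives $G\le3+2F(\omega)+2B$. Substituting the bound on $B$ and absorbing the term $G/4$, we obtain
$$G+B\le C\big(1+F(\omega)+\sqrt V+\bar Z\big).$$
Therefore
$$\|G_k\|_{L^3}+\|B_k\|_{L^3}\le C(1+\sqrt{\nu_k}).\tag{12}$$

Finally, let $v$ be deterministic with $g(v)\le\gamma_{k+1}\le\gamma_k$. Averaging (6) and using convexity gives
$$Q(v,u_{k+1})\le2+F(v)+B.$$
By (11) and (12),
$$\nu_{k+1}\le C(1+\sqrt{\nu_k}).$$
Since $u_1$ is uniform, $\nu_1=1$. The recursion gives $\sup_k\nu_k\le C$, and (12) completes the proof. ∎

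### E. Proof of Proposition 2

A round $t>n$ lies in an epoch $k\ge2$. Epoch $k$ ends at round $4M_k-3n$, so $M_{k-1}\le t\le8M_{k-1}$.

Let $\bar w$ be the average of the first $t$ allocations played. Initialization and rounding add between one and two observations per action per epoch. Hence
$$t\bar w_a+k\le N_a\le t\bar w_a+2k,\qquad t\bar w_a\ge M_{k-1}u_{k,a}.\tag{13}$$
Since $nk\le M_k\le2t$, we have $|N|\le5t$.

*Allocation loss.* The adaptive rounds of epoch $j$ have total gap $M_j\gamma_jG_j$. By convexity, their replay in epoch $j+1$ has total gap at most twice this. Gaps are nonnegative, so an unfinished epoch is bounded by the full one. Thus
$$g(\bar w)\le\frac3t\sum_{j\le k}\sqrt{nM_j}\,G_j\le6\gamma_k\Gamma,\qquad\Gamma:=\sum_{j\le k}2^{(j-k)/2}G_j.$$
Lemma 7 gives $\|\Gamma\|_{L^3}\le C$. By Lemma 1,
$$R_{h^*}(\theta,N)\ge\sqrt t\,f(\bar w)\ge r\sqrt t-12\Gamma\sqrt n.\tag{14}$$

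*Estimation loss.* Apply Lemma 2 to the entire stream of action $a$, with the deterministic reference $m_a'=t\omega_{k,a}+k$. Call the resulting variable $Z_a'$. By (13),
$$\frac{N_a}{m_a'}+\frac{m_a'}{N_a}\le3+\frac{\bar w_a}{\omega_{k,a}}+\frac{8\omega_{k,a}}{u_{k,a}}.$$
Using $Zy^{1/4}\le Z^2+y$ for $y\ge1$, we obtain
$$\frac1n\|\hat\theta-\theta\|_N^2\le C\Big(1+\frac1n\sum_a(Z_a')^2+Q(\bar w,\omega_k)+Q(\omega_k,u_k)\Big).$$
By (5), $Q(\bar w,\omega_k)\le1+6\Gamma$. Lemmas 2 and 7 now bound the right-hand side in $L^3$.

Set
$$X_t:=12\Gamma+\|\hat\theta-\theta\|_N/\sqrt n+B_{k-1}.$$
Then $\|X_t\|_{L^3}\le C$. Inequality (14) and Lemma 1 prove the first claim.

*Smallest count.* Averaging (7) over epoch $k-1$ and using convexity gives, for every $a$,
$$\frac1{nu_{k,a}}\le1+r\sqrt{t/n}+B_{k-1}.$$
Combine this with (13) and $|N|\le40M_{k-1}$ to obtain the second claim. ∎

### F. Proof of Theorem 1

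Correctness was proved in Appendix B. Let $\sigma$ be the stopping round. Put $L'=L+4\ell$ and $y=\sqrt{L'/n}$. For a round $t>n$, define $z$ by
$$r\sqrt{t/n}=y+z.$$

Suppose that $z\ge1$ and $X_t\le z/2$. Proposition 2 and the definition of $\varepsilon$ give
$$\frac{|N|}{nN_{\min}}\le C(y+z),\qquad N_{\min}\le5T^*(y+z)^2,\qquad\frac1\varepsilon\le2(1+y^2).$$
In particular, $\log\log_2(4N_{\min})\le\ell+C(y+z)$. Since $(1-\varepsilon)^{-1}\le1+2\varepsilon\le2$ and $2\varepsilon L\le n$, it follows that
$$\beta(N)\le L'+Cn(y+z).$$
On the other hand,
$$R_{h^*}(\hat\theta,N)^2\ge n(y+z/2)^2\ge L'+\frac z4\,n(y+z).$$
The algorithm has therefore stopped by round $t$, provided $z$ exceeds a constant $z_0$.

Markov's inequality for $X_t^3$ now shows that, for all real $z\ge z_0$,
$$\mathbb P\Big(\sigma>n+1+T^*\big(\sqrt{L'}+z\sqrt n\big)^2\Big)\le Cz^{-3}.$$
Integrating this tail gives
$$\mathbb E[\sigma]\le n+1+T^*\big(L'+C\sqrt{nL'}+Cn\big)\le T^*L+C\bar T\big(\sqrt{nL}+n+\ell\big).$$

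It remains to convert rounds into observations. The final epoch has index $k\le2+\log_2(1+\sigma/n)$. Thus
$$\tau\le\sigma+2nk\le\sigma+C\big(n+\sqrt{n\sigma}\big).$$
Finally,
$$\mathbb E\sqrt{n\sigma}\le\sqrt{n\,\mathbb E[\sigma]}\le C\bar T\big(\sqrt{nL}+n+\ell\big).\qquad∎$$

### G. Proof of Theorem 2

**The policy.** Stages $k=1,2,\dots$ use separate observations. Let $J$ be a large constant, fixed below, and set
$$\delta_k=\frac\delta{(k+1)^2},\qquad H=n+\log\frac1{\delta_k},\qquad\eta=\Big(\frac nH\Big)^{1/3},\qquad M=\lceil J2^k\eta H\rceil.$$

1. Run one epoch of length parameter $M$, with uniform replay and barrier weight zero. Pick one adaptive round uniformly at random. Keep its pair $(h,w)$ and its value $\hat r=R_h(\tilde\theta,w)$.
2. If $\hat r\ge2^{-k/2}$, continue with the same counter and play $w$ for up to $J2^kH$ rounds. After each round, apply the stopping rule at level $\delta_k$ to this stage's observations.

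If the stage does not stop, proceed to the next one. Since $\sum_k\delta_k\le\delta$, the policy is $\delta$-PAC.

**One stage.** Until $J$ is fixed, constants do not depend on it. Let $v$ be an allocation attaining (1). At the selected round, put
$$\xi:=\|\tilde\theta-\theta\|_v+\|\tilde\theta-\theta\|_w.$$
Lemma 1 and the choice of $(h,w)$ give
$$|\hat r-r|\le\xi,\qquad R_h(\theta,w)\ge r-\xi.$$
Apply Lemma 6 with uniform $u$, using $Z_a(1+nu_a')^{1/4}\le Z_a^2+1+nu_a'$. This gives
$$\mathbb E[\xi^2]\le\frac{Cn}M\le\frac{C\eta^2}{J2^k}.$$

Throughout step 2, $N_{\min}\ge M/n$ and $|N|\le CM/\eta$. Apply Lemma 2 with $m=M/n$, followed by Hölder's inequality and $n=\eta^3H$. We obtain a variable $\zeta\ge0$ with $\mathbb E[\zeta^2]\le C$ such that, throughout step 2,
$$\|\hat\theta-\theta\|_N\le\zeta\eta\sqrt H.$$
The same count bounds, together with $n\log(e/\eta)\le\eta H$, give
$$\beta(N)\le\bar\beta:=L+C\big(\log(k+1)+\log J+\eta H\big)\le CH\log J.$$

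Call the stage *good* if $\xi\le\frac142^{-k/2}$ and $\zeta\eta\le J^{1/4}$. By Markov's inequality, it is bad with probability at most $C\eta^2/\sqrt J$.

If a good stage enters step 2, then $r\ge\frac342^{-k/2}$ and $\xi\le r/3$. By Lemma 1, it stops within
$$t_k:=\left\lceil\frac{\big(\sqrt{\bar\beta}+\zeta\eta\sqrt H\big)^2}{(r-\xi)^2}\right\rceil\le C2^kH\big(\log J+\sqrt J\big)$$
rounds, provided that many are allowed. Fix $J$ so that this bound is at most $J2^kH$ and the probability of a bad stage is at most $1/8$. From now on, absorb $J$ into $C$.

Expanding $t_k$, with $T^*\le2^{k+1}$ and $(1-\xi/r)^{-2}\le1+4\xi/r$, gives
$$t_k\le T^*L+C2^k\Big[\log(k+1)+H\big(\eta+\zeta\eta+2^{k/2}\xi\big)\Big].$$

**All stages.** At most one good stage enters step 2, so the term $T^*L$ is paid at most once. The other costs of a stage are step 1, rounding, step 2 in a bad stage, and the excess in the last display. Given that stage $k$ is reached, their expectation is at most
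$$C2^k\big(\eta H+\log(k+1)\big)\le C2^k\big(n^{1/3}L^{2/3}+n+\log(k+1)\big).$$

Let $k^*$ be the first $k\ge1$ with $2^k\ge2T^*$. Every good stage with $k\ge k^*$ enters step 2. By independence, stage $k$ is reached with probability at most $8^{-(k-k^*)_+}$. Summing over $k$ and using $2^{k^*}\le4\bar T$ proves the theorem. ∎

### H. Proof of Theorem 3

Put $\mu=\sqrt{2/T}$, and let $\mathbf e_a$ be the coordinate vectors. We may assume that the expected stopping time is finite at every environment with $T^*=T$.

Let $S_{a,i}$ be the sum of the first $i$ noise variables of action $a$, and write $S_a=S_{a,N_a}$ at stopping. Under $\theta$, the terminal log-likelihood ratio against $\lambda$ is
$$U_\lambda=\sum_a\Big[\tfrac12N_a(\theta_a-\lambda_a)^2+(\theta_a-\lambda_a)S_a\Big].$$
A change of measure gives
$$\mathbb P_\theta(\hat h=h,\ U_\lambda\le z)\le e^z\delta\qquad\text{for }\lambda\in\operatorname{Alt}(h).\tag{15}$$

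**Part (a), when $L\ge C_1n$ for a large absolute constant $C_1$.** Take as simple hypotheses the origin, the points $\pm\sqrt n\,\mu\mathbf e_a$, and the cube $\{-\mu,\mu\}^n$. Let $\theta=0$. The cube limits the information rate to $1/T$, and the uniform allocation attains this rate against every alternative. Thus $T^*=T$.

There are at most $4^n$ alternatives. Put $L'=L-n\log4-\log L$, so that $L'\ge\max(n,L/2)$. By (15), with probability at least $1-2/L$, we have $U_\lambda\ge L'$ for all alternatives.

On this event, the axis points force $N_a\ge m:=TL'/n$ for every $a$. The cube point whose signs match those of the $S_a$ forces
$$\tau-TL'\ge T\mu\sum_a|S_a|.$$
Since also $\tau-TL'=\sum_a(N_a-m)$,
$$\tau\ge TL'+\frac12\sum_a\big[(N_a-m)+T\mu|S_a|\big].\tag{16}$$

Call action $a$ *displaced* if $|S_{a,i}|\ge\sqrt m$ for every integer $i\in[m,2m]$. This has probability at least an absolute constant $c_0>0$. Indeed, $S_{a,\lceil m\rceil}\ge3\sqrt m$ with probability bounded below. By Kolmogorov's inequality, the remaining increments then stay within $2\sqrt m$ with probability at least $3/4$.

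Every bracket in (16) is nonnegative. For a displaced action, it is at least
$$\min(m,T\mu\sqrt m)\ge T\sqrt{L'/n}.$$
The resulting lower bound on $\tau$ never exceeds $2TL$, so the exceptional event costs at most $4T$ in expectation. Hence
$$\mathbb E[\tau]\ge TL'+\frac{c_0}2T\sqrt{nL'}-4T.$$
For $C_1$ large enough, this is at least $TL+cT(\sqrt{nL}+n)$.

**Part (a), when $L<C_1n$.** Choose $n_0$ so that $n\ge36$ in this case. Take the simple hypotheses $\mu\mathbf e_h$ for $h=1,\dots,n$. Each has $T^*=T$. A cost of order $nT$ for such search problems is known [15], [16]. We need it in addition to the full term $TL$.

By (2), $\mathbb E_h[N_h+N_j]\ge T(L-1)$ for $j\ne h$. Averaging over $j$ gives
$$\mathbb E_h[\tau]\ge T(L-1)+\frac{n-2}{n-1}\sum_{j\ne h}\mathbb E_h[N_j].$$
For each pair $\{h,j\}$, run the policy in the environment $\mu(\mathbf e_h+\mathbf e_j)$. One of the two recommendations, say $h$, has probability at most $1/2$ there. Inequality (2) then gives
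$$\mathbb E_h[N_j]\ge T\operatorname{kl}(3/4,1/2)\ge T/8.$$
Summing over pairs,
$$\frac1n\sum_h\mathbb E_h[\tau]\ge T\Big(L-1+\frac{n-2}{16}\Big)\ge T\Big(L+\frac n{32}\Big).$$
Since $\sqrt{nL}\le\sqrt{C_1}\,n$, this proves (a).

**Part (b).** If $L\le n$, part (a) suffices. Otherwise $L\ge n_0/2$ is large.

Take $\mathcal M_h=\{\theta:\theta_h>0\}$, so the task is to name any action with positive mean. Put $\eta=\frac14(n/L)^{1/3}$. Let $\theta^{(0)}$ have all coordinates equal to $(1-\eta)\mu$. Obtain $\theta^{(j)}$ by raising coordinate $j$ to $\mu$. Then $T^*=T$ at $\theta^{(j)}$.

Work under $\theta=\theta^{(j)}$. For each $h$, apply (15) with coordinate $h$ of $\theta$ replaced by zero and with $z=L-\log(nL)$. Also use the Gaussian maximal inequality
$$\mathbb P\Big(\max_{i\le2L/\theta_h^2}\theta_hS_{h,i}\ge2\sqrt{L\log(nL)}\Big)\le\frac1{nL}.$$
A union bound shows that, with probability at least $1-2/L$,
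$$\tfrac12N_{\hat h}\theta_{\hat h}^2\ge L'':=L-3\sqrt{L\log(nL)}.$$

Put $t_0=\lfloor2\eta TL''\rfloor$. Let $N_j(t_0)$ count action $j$ among the first $t_0$ observations, continuing with a fixed action if the policy has already stopped. On the event above, $\tau\ge TL''\ge t_0$ and
$$\tau\ge TL''+t_0-N_j(t_0).\tag{17}$$
For $\hat h=j$, this follows by adding the early observations of other actions to $N_j\ge TL''$. For $\hat h\ne j$, it follows from $N_{\hat h}\ge TL''(1-\eta)^{-2}\ge TL''+t_0$.

Choose $j$ with $\mathbb E_{\theta^{(0)}}[N_j(t_0)]\le t_0/n$. The divergence from $\theta^{(0)}$ to $\theta^{(j)}$ over the first $t_0$ observations is at most
$$\frac{t_0\eta^2}{nT}\le\frac{2\eta^3L}n=\frac1{32}.$$
By Pinsker's inequality,
$$\mathbb E_{\theta^{(j)}}[N_j(t_0)]\le t_0\Big(\frac1n+\frac18\Big)\le\frac58t_0.$$
The right-hand side of (17) is at most $2TL$. Therefore
$$\mathbb E_{\theta^{(j)}}[\tau]\ge TL''+\frac38t_0-4T.$$
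Here $t_0$ has order $Tn^{1/3}L^{2/3}$, while $L-L''=O(\sqrt{L\log L})$. Since $n\le n^{1/3}L^{2/3}$, taking $n_0$ large proves (b). ∎

### I. Proof of Proposition 1

Let $\mu=\sqrt{2/T}$. Take hypotheses $1,2,3$ with mean vectors $(0,0)$, $(\mu,0)$ and $(\mu,\mu^3)$. Hypothesis 1 is true, so $T^*=T$. Before any elimination, the oracle allocations of hypotheses 2 and 3 give action 1 weight at most $\mu^4=4/T^2$.

The log-likelihood ratio of hypothesis 1 against hypothesis 2 depends only on action 1. After $i$ observations of that action, it is the value at time $i/T$ of a Brownian motion with drift $1$ and variance rate $2$. With an absolute positive probability, it stays in $(-\frac12,\frac12)$ for all $i\le2T$ and is negative for $T\le i\le2T$.

The ratio of hypothesis 2 against hypothesis 3 depends only on action 2. With probability tending to one as $T\to\infty$, it stays in $(-\frac12,\frac12)$ for the first $T^2$ observations, because $T^2\mu^6\to0$.

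Suppose both events occur. Up to time $T^2/4$, and while $N_1\le2T$, all pairwise ratios are below $1$. There is therefore no elimination and no stopping. Whenever $T\le N_1\le2T$, the champion is 2 or 3. Over those rounds, the cumulative target of action 1, including forced exploration, increases by at most
$$\sum_{t\le T^2/4}\Big(\frac4{T^2}+\frac1{2\sqrt{4+t}}\Big)\le\frac T2+O(1).$$
With two actions, C-Tracking keeps each count within a constant of this cumulative target. For large $T$, the count $N_1$ thus cannot cross $[T,2T]$ by time $T^2/4$. Hence $\tau\ge T^2/4$ with probability bounded below. ∎

## REFERENCES

[1] Z. Lin, H. N. Nguyen, J. Xu, and I. Ruchkin, "Finite-sample analysis of elimination in active hypothesis testing," arXiv:2605.01039, 2026.

[2] H. Chernoff, "Sequential design of experiments," *Ann. Math. Statist.*, 1959.

[3] M. Naghshvar and T. Javidi, "Active sequential hypothesis testing," *Ann. Statist.*, 2013.

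[4] S. Nitinawarat, G. Atia, and V. V. Veeravalli, "Controlled sensing for multihypothesis testing," *IEEE Trans. Autom. Control*, 2013.

[5] A. Garivier and E. Kaufmann, "Optimal best arm identification with fixed confidence," *COLT*, 2016.

[6] A. Deshmukh, S. Bhashyam, and V. V. Veeravalli, "Sequential controlled sensing for composite multihypothesis testing," arXiv:1910.12697, 2019.

[7] R. Degenne and W. M. Koolen, "Pure exploration with multiple correct answers," *NeurIPS*, 2019.

[8] R. Keener, "Second order efficiency in the sequential design of experiments," *Ann. Statist.*, 1984.

[9] S. P. Lalley and G. Lorden, "A control problem arising in the sequential design of experiments," *Ann. Probab.*, 1986.

[10] V. P. Dragalin, A. G. Tartakovsky, and V. V. Veeravalli, "Multihypothesis sequential probability ratio tests, Part II," *IEEE Trans. Inf. Theory*, 2000.

[11] R. Degenne, W. M. Koolen, and P. Ménard, "Non-asymptotic pure exploration by solving games," *NeurIPS*, 2019.

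[12] P.-A. Wang, R.-C. Tzeng, and A. Proutiere, "Fast pure exploration via Frank-Wolfe," *NeurIPS*, 2021.

[13] R. Poiani, M. Bernasconi, and A. Celli, "Non-asymptotic analysis of (Sticky) Track-and-Stop," preprint, 2025.

[14] A. Tirinzoni and R. Degenne, "On elimination strategies for bandit fixed-confidence identification," *NeurIPS*, 2022.

[15] L. Chen, A. Gupta, J. Li, M. Qiao, and R. Wang, "Nearly optimal sampling algorithms for combinatorial pure exploration," *COLT*, 2017.

[16] M. Simchowitz, K. Jamieson, and B. Recht, "The simulator: Understanding adaptive sampling in the moderate-confidence regime," *COLT*, 2017.

[17] J. Yao, J. Zhao, and X. Zhou, "Gap entropy and almost instance-wise optimal best-arm identification," arXiv:2609.13703, 2026.

[18] A. Agarwal, D. Hsu, S. Kale, J. Langford, L. Li, and R. Schapire, "Taming the monster: A fast and simple algorithm for contextual bandits," *ICML*, 2014.

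[19] D. J. Foster and A. Rakhlin, "Beyond UCB: Optimal and efficient contextual bandits with regression oracles," *ICML*, 2020.

[20] D. Simchi-Levi and Y. Xu, "Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability," *Math. Oper. Res.*, 2022.

[21] E. Kaufmann and W. M. Koolen, "Mixture martingales revisited with applications to sequential tests and confidence intervals," *JMLR*, 2021.

[22] Z. Karnin, "Verification based solution for structured MAB problems," *NeurIPS*, 2016.

[23] E. Kaufmann, O. Cappé, and A. Garivier, "On the complexity of best-arm identification in multi-armed bandit models," *JMLR*, 2016.

[24] R. H. Farrell, "Asymptotic behavior of expected sample size in certain one sided tests," *Ann. Math. Statist.*, 1964.
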